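# Sharp Tuning Threshold and Fourth-Root Rate for Global Minimizers in Joint Estimation of Multi-layered Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed and undirected edges of a multi-layered Gaussian graphical model are often estimated together through a bi-convex penalized objective. Existing theory describes an alternating algorithm started near the truth. We ask what happens when the objective is actually minimized. We study the joint neighborhood regression objective of Majumdar and Michailidis, with $n$ samples, a high-dimensional upper layer and $q$ lower-layer nodes. For bounded-degree models we find, up to constants, the threshold on the two penalties below which every global minimizer nearly interpolates the data. The usual penalties lie below it once $q$ is large. We then determine the error of the global minimizer under the best possible tuning. Apart from logarithms, it is $n^{-1/4}$ for $n^{1/4}\le q\le n$, and it is bounded away from zero for $q\ge n^{3/2}$. Penalized likelihood shares this inconsistency. One convex constraint on the neighborhood coefficients restores the usual root-$n$ rate.

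## 1. Introduction

Multi-omics studies measure several molecular compartments on the same subjects. A multi-layered Gaussian graphical model represents each compartment by an undirected graph, and regulation between compartments by directed edges. Estimation reduces to a sequence of two-layer problems. In each of them, one seeks a regression matrix and the conditional independence graph of its errors.

Majumdar and Michailidis (2022) define their Joint Multiple Multi-Layer Estimation (JMMLE) method through a penalized least squares objective in both sets of parameters. The objective is not convex, so they run an alternating algorithm from a Lasso start and analyze its iterates. It is natural to read the output as an approximation to the global minimizer. We ask whether the global minimizer is worth approximating: is it consistent, under which tuning, and at what rate?

**Contributions.** Let the upper and lower layers have $p$ and $q$ nodes, and let $\delta=\sqrt{\log(pq)/n}$ be the usual Lasso rate. Let $\lambda$ and $\gamma$ be the penalties on directed and undirected edges. First, for bounded-degree models with $p$ polynomially larger than $n$, we show that the global minimizer has a phase transition at
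$$\lambda\asymp\delta\min\{q,1/\gamma\}+\frac{q}{n^{3/2}\gamma}.$$
For $1/\gamma\le q\le n$ this reads $\lambda\gamma\asymp\delta$. Thus the *product* of the penalties must exceed the noise level.

Second, we obtain matching upper and lower bounds on its $\ell_1$ error per lower-layer node. The lower bound holds for all tuning parameters simultaneously. Omitting logarithms, the rates are as follows.

| Size of lower layer | Best error of the global minimizer |
|---|---|
| $1\ll q\le n^{1/4}$ | $q/\sqrt n$ |
| $n^{1/4}\le q\le n$ | $n^{-1/4}$ |
| $n\le q\le n^{3/2}$ | $\sqrt q/n^{3/4}$ |
| $q\ge n^{3/2}$ | $1$ |

We also give a constraint under which the global minimizer attains the rate $\delta$, and show that passing to the Gaussian likelihood does not remove the last regime.

**Related work.** Joint penalized likelihood for two layers was studied by Rothman et al. (2010), Yin and Li (2011) and Lee and Liu (2012). The high-dimensional guarantees of Lin et al. (2016), Chen and Gu (2016) and Majumdar and Michailidis (2022) concern iterates from a good starting value. Cai et al. (2013) and Wang (2015) avoid non-convexity by plugging in a preliminary regression estimate. We know of no sharp analysis of the unrestricted global minimizer when $p>n$. It is well known that the likelihood criterion is unbounded when $p\ge n$ and the diagonal of the precision matrix is unpenalized. The objectives studied here are coercive, and their failure involves many responses acting together.

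Loh and Wainwright (2015) show that all stationary points of many non-convex problems are accurate, given restricted strong convexity and a side constraint. Zhang et al. (2017) obtain slow rates for some local optima of separable penalties on ill-conditioned designs. In our setting the design may be isotropic, and it is the global optimum that is slow.

Our proofs borrow three ideas. Combining Maurey's random rounding with a weighted union bound is due to Barron et al. (2008); see also Chatterjee and Barron (2014). Suppressing off-diagonal entries by random restriction goes back at least to Bourgain and Tzafriri (1987). Interpolation with small $\ell_1$ norm is the quotient property of Gaussian matrices (Gluskin, 1989; Wojtaszczyk, 2010).

**Organization of paper.** Section 2 gives the threshold and the rate. Section 3 treats the constrained estimator and the likelihood, and Section 4 discusses limitations. Appendix A proves the main results and Appendix B the auxiliary ones.

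**Notation.** For a matrix $A$, we write $A_j$ for a column, $A_J$ for a set of columns, $A_{k\cdot}$ for a row and $A_{JJ}$ for a principal submatrix. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise. The Frobenius, operator and nuclear norms are $\|A\|_F$, $\|A\|_{\rm op}$ and $\|A\|_*$, and $\sigma_l(A)$ is the $l$-th largest singular value. Positive constants $c,C,\dots$ depend only on the constant $M$ below and may change between occurrences. "With high probability" means with probability at least $1-C/(pq)$.

## 2. The Global Minimizer of the JMMLE Objective

### 2.1 Formulation

We observe $X\in\mathbb R^{n\times p}$ and $Y=XB_0+E\in\mathbb R^{n\times q}$. The matrices $X$ and $E$ are independent, with independent rows distributed as $\mathcal N(0,\Sigma_x)$ and $\mathcal N(0,\Sigma_y)$. Put
$$\Omega_0=\Sigma_y^{-1},\qquad T_0=\Omega_0\operatorname{diag}(\Omega_0)^{-1},\qquad \Theta_0=I-T_0 .$$
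Column $j$ of $\Theta_0$ holds the neighborhood coefficients of node $j$ (Meinshausen and Bühlmann, 2006). For a single experimental condition and entrywise groups, the JMMLE objective is
$$F(B,\Theta)=L(B,\Theta)+\lambda\|B\|_1+\gamma\|\Theta\|_1,\qquad L(B,\Theta)=\frac1n\|(Y-XB)(I-\Theta)\|_F^2, \tag{1}$$
where $\Theta$ has zero diagonal. Global minimizers exist for all $\lambda,\gamma>0$. We measure accuracy by
$$\operatorname{err}(B,\Theta)=\frac1q\big(\|B-B_0\|_1+\|\Theta-\Theta_0\|_1\big).$$

Throughout, $p\ge3$ and $\delta=\sqrt{\log(pq)/n}$ is below a sufficiently small constant. For a fixed $M\ge1$ we use the following conditions.

**(E1)** The eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[1/M,M]$.

**(E2)** Each row and column of $B_0$ and $\Omega_0$ has at most $M$ non-zero entries, and $\|B_0\|_\infty\le M$.

**(E3)** $\log(pq)\le M\log(p/n)$.

**(E4)** $\|B_0\|_1\ge q/M$ and $\|\Theta_0\|_1\ge q/M$.

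Only the negative results use (E3) and (E4). The first makes the upper layer high-dimensional. The second says that both kinds of edges are present, so that a very large penalty is not a good choice. All four conditions hold with $M=4$ if $q\ge2$, $p\ge\max(q,n^2)$, $\Sigma_x=I$, $B_0=(I_q,0)^T$, and $\Omega_0$ is tridiagonal with diagonal entries $1$ and adjacent entries $1/4$.

### 2.2 Two ways to fit the noise

The loss at the truth is of order $q$. There are two inexpensive ways to remove almost all of it.

The first uses *blocks*. One column of $B$ is spent on creating an exact linear relation among the residuals of $\kappa$ nodes. Each of these nodes is then predicted perfectly by the others, so one interpolation is rewarded $\kappa$ times.

The second uses *relays*. Setting $B_k=-te_k$, where $e_k$ is a coordinate vector, turns the residual of node $k$ into $Y_k+tX_k$. Every other node can now use $X_k$ by regressing on node $k$, at a penalty reduced by the factor $t$. The cost in $B$ is paid only once.

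**Proposition 1.** Assume (E1)–(E3) and fix an integer $1\le\kappa\le q$. There is a constant $t_0\ge1$ such that the following hold with high probability.

(I) Some $(B,\Theta)$ has $L=0$, $\|B\|_1\le Cq/(\kappa\delta)$ and $\|\Theta\|_1\le4q(\kappa-1)$.

(II) If $q\ge4n$, then for each $t\ge t_0$ some $(B,\Theta)$ has
$$L\le Cn,\qquad \|B\|_1\le4nt,\qquad \|\Theta\|_1\le4n+Cq\sqrt n/t .$$
One can have $L=0$ at the cost of adding $Cn^{3/2}$ to the bound on $\|B\|_1$.

### 2.3 Properties of global minimizers

Our first result shows that, up to constants, any penalties that defeat these two constructions defeat all others. Define
$$\lambda_*(\gamma)=\delta\min\{q,1/\gamma\}+\frac{q}{n^{3/2}\gamma}. \tag{2}$$

**Theorem 2.** Assume (E1) and (E2).

(I) Let $C\delta\le\gamma\le1$ and $\lambda\ge C\lambda_*(\gamma)$. With high probability, every $(B,\Theta)$ satisfies
$$F(B,\Theta)\ge F(B_0,\Theta_0)+\frac\lambda4\|B-B_0\|_1+\frac\gamma4\|\Theta-\Theta_0\|_1-Cq(\lambda^2+\gamma^2).$$

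(II) Assume also (E3). Let $\delta\le\gamma\le1$ and $u:=\lambda/\lambda_*(\gamma)\le1$. With high probability,
$$\min F\le Cu^{1/3}q,\qquad\text{whereas}\qquad L(B_0,\Theta_0)\ge cq .$$

The obstacle in part (I) is that the noise is multiplied by $(B-B_0)(I-\Theta)$. This term is bilinear, so no sum of $\ell_1$ penalties dominates its $\ell_1$ norm. The proof splits the lower layer at random into about $1/\gamma$ classes and bounds the overfitting in each class separately. Edges inside a class are then rare enough to be paid for by $\gamma$. Each class uses a share of order $\delta$ of the penalty $\lambda$.

Penalties above the threshold cause bias. The balance is reached at
$$r=\min\Big\{q\delta,\ \sqrt\delta+\frac{\sqrt q}{n^{3/4}},\ 1\Big\}. \tag{3}$$

**Theorem 3.** Assume (E1) and (E2).

(I) For $\lambda=\gamma=\min\{1,Cr\}$, with high probability every global minimizer of (1) has $\operatorname{err}\le C'r$.

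(II) Assume also (E3), (E4) and $q\ge C$. With high probability, simultaneously for all $\lambda,\gamma>0$, every global minimizer of (1) has $\operatorname{err}\ge cr$.

Part (II) covers every data-driven or oracle choice of tuning. It holds for each model satisfying the conditions, and not only for a least favorable one. At the customary tuning the error is larger still.

**Corollary 4.** Assume (E1)–(E3) and $q\le n^{3/2}$, and fix $\alpha\ge1$. Suppose $q$ and $1/\delta$ exceed a constant depending on $\alpha$ and $M$. With high probability, for all $\lambda,\gamma\le\alpha\delta$, every global minimizer of (1) has $\operatorname{err}\ge c/r$.

**Remark 5.** Corollary 4 applies to pure noise, $B_0=0$ and $\Sigma_y=I$, and the error diverges whenever $r\to0$. This does not conflict with guarantees for the alternating algorithm. It shows that an accurate output of that algorithm cannot be a global minimizer.

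## 3. Modified objectives

### 3.1 A constraint on outgoing coefficients

Both constructions create nodes on which many other nodes rely heavily. This can be forbidden by a convex constraint, which keeps the problem bi-convex.

**Theorem 6.** Assume (E1) and (E2), and fix $R\ge1+\max_k\|(\Theta_0)_{k\cdot}\|_1$. Here constants may also depend on $R$. Let $\lambda=\gamma=C\delta$. With high probability, every global minimizer of (1) subject to
$$\max_k\|\Theta_{k\cdot}\|_1\le R$$
has $\operatorname{err}\le C'\delta$. If $q\le c/\delta$, it is also a local minimizer of the unconstrained objective.

Hence, under (E3) and for $1\ll q\ll1/\delta$, the same objective has a local minimizer with error $O(\delta)$, while the error of all its global minimizers diverges.

**Remark 7.** Diagonal dominance of $\Omega_0$, assumed by Majumdar and Michailidis (2022), suggests the column constraint $\max_j\|\Theta_j\|_1\le1$ instead. This does not suffice. The relay point in Step 1 of the proof of Theorem 3 satisfies it. Under (E1)–(E4), the column-constrained minimizer therefore has $\operatorname{err}\ge c$ for every tuning when $q\ge Cn^{3/2}$.

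### 3.2 Penalized likelihood

Now consider, over positive definite $\Omega$,
$$G(B,\Omega)=\frac1n\operatorname{Tr}\big[(Y-XB)\Omega(Y-XB)^T\big]-\log\det\Omega+\lambda\|B\|_1+\gamma\|\Omega\|_1 . \tag{4}$$
This is the criterion of Rothman et al. (2010), with the diagonal also penalized so that minimizers exist. Define $\operatorname{err}$ with $\Omega$ in place of $\Theta$.

**Theorem 8.** Assume (E1)–(E3). With high probability, the following hold for all the stated tunings and all global minimizers of (4).

(I) If $q\ge Cn\log n$, $n^{-1/2}\le\gamma\le c$ and $\lambda\gamma\le cq/n^{3/2}$, then $\operatorname{err}>1$.

(II) If (E4) holds and $q\ge Cn^{3/2}$, then $\operatorname{err}\ge c$ for all $\lambda,\gamma>0$.

## 4. Discussion

In this problem the starting value is part of the statistical method. Restarting the algorithm and keeping the smallest objective value is not justified at the usual tuning. Under the constraint of Theorem 6 it is safe, because the proof bounds the error of every feasible point whose objective does not exceed that of the truth.

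### 4.1 Remaining challenges

Our bounds are sharp in $(n,p,q)$ for fixed $M$. We have not determined the dependence on growing degrees, or the rates in other norms. For the likelihood we have lower bounds only, and its best rate for $q\le n$ is left open.

### 4.2 Extensions

Theorem 2(II) uses only upper bounds on the penalty. It therefore holds for every penalty dominated by the $\ell_1$ penalty, including SCAD and MCP. It also holds for the full JMMLE objective with $K$ conditions and arbitrary non-overlapping groups. To see this, apply it in each condition, which multiplies the bounds and the failure probability by $K$. We have proved the positive results for $K=1$ only.

# Appendix

## A. Proofs of main results

Put $Z=(E,X)$, whose rows have covariance $\Gamma=\operatorname{diag}(\Sigma_y,\Sigma_x)$, and put $\xi=ET_0$. Write $L_0$ and $F_0$ for the values of $L$ and $F$ at the truth. For any $(B,\Theta)$ let
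$$\Delta=B-B_0,\qquad D=\Theta-\Theta_0,\qquad T=I-\Theta,\qquad V=\begin{pmatrix}D\\ \Delta T\end{pmatrix}.$$
Then $(Y-XB)T=\xi-ZV$. By (E1) and (E2), the matrices $T_0$, $T_0^{-1}$ and $B_0$ have operator norm at most $M^2$. The rows and columns of $T_0$ have $\ell_1$ norm at most $M^3$. Let $\mathcal R=\{1,\dots,2n\}$.

**Lemma 9.** Under (E1) and (E2), the following hold with high probability.

(a) Every column of $Z$ has squared norm at most $2Mn$. For each $j$, $cn\le\|\xi_j\|^2\le Cn$, and $|\langle\xi_j,z\rangle|\le Cn\delta$ for every column $z$ of $Z$ other than $E_j$.

(b) Under (E3), every $y\in\mathbb R^n$ equals $X\beta$ for some $\beta$ with $\|\beta\|_1\le C\|y\|/(\delta\sqrt n)$.

(c) Under (E3) and $q\ge4n$, we have $\sigma_n(X_{\mathcal R})\ge c\sqrt n$, $\|Y_{\mathcal R}\|_{\rm op}\le C\sqrt n$ and $\|Y\|_{\rm op}\le C\sqrt q$.

We work on this event. In particular $L_0\ge cq$, and $\|Y_j\|\le C\sqrt n$ for all $j$.

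**Proof of Proposition 1.** (I) Split the lower layer into $\lfloor q/\kappa\rfloor$ blocks with sizes between $\kappa$ and $2\kappa-1$. For a block $J$ of size $b$, let $w=(1,b^{-1/2},\dots,b^{-1/2})^T$. Since $\|w\|^2\le2$, a chi-squared bound gives $\|Y_Jw\|\le C\sqrt n$ for all blocks with high probability.

By Lemma 9(b), choose the first column of $B_J$ to solve $X\beta=Y_Jw$ with $\|\beta\|_1\le C/\delta$. Set the other columns to zero. Then $(Y_J-XB_J)w=0$.

Let $T$ be block diagonal with entries $T_{kj}=w_k/w_j$. It has unit diagonal, and in each block its columns are multiples of $w$. Hence $L=0$. The off-diagonal entries of a block sum to
$$(b-1)(\sqrt b+1/\sqrt b+b-2)\le2b(b-1)\le4b(\kappa-1).$$
Summing over the blocks proves (I).

(II) For $k\in\mathcal R$ set $B_k=B_{k+2n}=-te_k$, and set all other columns of $B$ to zero. Regress nodes $k$ and $k+2n$ on each other with coefficient $1$. Each has loss $\|Y_k-Y_{k+2n}\|^2/n\le C$.

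The residuals of the nodes in $\mathcal R$ form the matrix $W=Y_{\mathcal R}+tX_{\mathcal R}$. By Lemma 9(c), $\sigma_n(W)\ge ct\sqrt n$ for $t\ge t_0$. Regress each node $j>4n$ on $\mathcal R$ with coefficients $W^+Y_j$, where $W^+$ is the pseudoinverse. Its loss is zero, and
$$\|W^+Y_j\|_1\le\sqrt{2n}\,\|W^+Y_j\|\le C\sqrt n/t .$$

For the last assertion, add to each $B_k$, $k\le4n$, a solution of $X\beta=Y_k$ with $\|\beta\|_1\le C/\delta\le C\sqrt n$. Paired nodes now have equal residuals, and the construction applies with $W=tX_{\mathcal R}$. ∎

**Proof of Theorem 2.** Part (I) rests on the following uniform bound.

**Lemma 10.** Assume (E1), (E2) and $C\delta\le\gamma\le1$. With high probability, for every $(B,\Theta)$ there is a number $\phi\ge0$ such that
$$L(B,\Theta)-L_0\ge c\phi^2/q-C\lambda_*(\gamma)\|\Delta\|_1-\tfrac\gamma4\|D\|_1-Cq\delta^2, \tag{5}$$
$$\|B\|_1-\|B_0\|_1\ge\tfrac12\|\Delta\|_1-C\phi-Mq\delta, \tag{6}$$
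$$\|\Theta\|_1-\|\Theta_0\|_1\ge\tfrac12\|D\|_1-C\phi-Mq\gamma. \tag{7}$$

Add (5), $\lambda$ times (6) and $\gamma$ times (7). Part (I) follows from $C\lambda_*(\gamma)\le\lambda/4$, $\delta\le\gamma$ and
$$c\phi^2/q-C(\lambda+\gamma)\phi\ge-C'q(\lambda^2+\gamma^2).$$

For (II), let $\lambda_1,\lambda_2$ be the two summands in (2), and put $u_i=\lambda/\lambda_i$. Proposition 1(I) with $\kappa=\min\{q,\lceil\sqrt{\lambda/(\delta\gamma)}\rceil\}$ gives
$$\min F\le Cq\Big(\frac{\lambda}{q\delta}+\sqrt{\frac{\lambda\gamma}{\delta}}\Big)\le Cq(u_1+\sqrt{u_1}). \tag{8}$$
If $q\ge4n$ and $u_2\le2$, take $t=2t_0\gamma\sqrt{n/u_2}\ge t_0$ in Proposition 1(II). This gives
$$\min F\le C(n+\lambda nt+\gamma q\sqrt n/t)\le C'(n+q\sqrt{u_2}). \tag{9}$$

Since $\gamma\ge\delta\ge n^{-1/2}$, we have $\lambda_2\le(q/n)\delta/\gamma$ and $\lambda_2\le q\delta$. Hence $\lambda_2\le\max(1,q/n)\lambda_1$.

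If $q\le4nu^{-1/3}$, it follows that $u_1\le5u^{2/3}$, and (8) gives the claim. Otherwise $q\ge4n$ and $n\le u^{1/3}q$. As $\min(u_1,u_2)\le2u$, either (8) or (9) gives the claim. ∎

**Proof of Theorem 3.** The function $\lambda_*$ is decreasing, and $r\ge\delta$. We need three further facts.

- If $r<1$, then $\lambda_*(r)\le2r$. Indeed, when $r=q\delta$ we have $\lambda_*(r)\le q\delta+1/n$. Otherwise $\lambda_*(r)\le(\delta+qn^{-3/2})/r\le r$.
- If $r=1$, then $\lambda_*(r)\le1+qn^{-3/2}$.
- If $\gamma\le r/2$, then $\lambda_*(\gamma)\ge\min\{q\delta,(\delta+qn^{-3/2})/\gamma\}\ge r$.

(I) If $Cr\le1$, the first fact shows that Theorem 2(I) applies, and the bound follows from $\min F\le F_0$. Otherwise $\lambda=\gamma=1$. A minimizer then has $\|B\|_1+\|\Theta\|_1\le F(0,0)\le Cq$, so its error is bounded by a constant, which is at most $C'r$.

(II) Let $(\widehat B,\widehat\Theta)$ be a global minimizer, and let $\mu=\max(\lambda,\gamma)$.

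*Step 1: large $q$.* Suppose $q\ge C_1n^{3/2}$. The zero-loss point of Proposition 1(II) with $t=\sqrt q\,n^{-1/4}$ shows that
$$\lambda\|\widehat B\|_1+\gamma\|\widehat\Theta\|_1\le C(\lambda+\gamma)\sqrt q\,n^{3/4}.$$
For large $C_1$, one of $\|\widehat B\|_1$ and $\|\widehat\Theta\|_1$ is therefore at most $q/(2M)$. By (E4), $\operatorname{err}\ge1/(2M)$. Each column of $\Theta$ at the comparison point has $\ell_1$ norm at most $\max(1,C\sqrt n/t)=1$, which proves Remark 7.

From now on let $q\le C_1n^{3/2}$. Apply (5) once, with $\min(1,Cr)$ in place of $\gamma$. By the first two facts, with high probability,
$$L(B,\Theta)\ge L_0-Crq\operatorname{err}(B,\Theta)-Cq\delta^2\qquad\text{for all }(B,\Theta). \tag{10}$$

*Step 2: small penalties.* Let $\epsilon\le1/2$ be a small constant. The ratio $r/\delta\ge\min(q,\delta^{-1/2})$ exceeds any prescribed constant under our assumptions, so $\epsilon r\ge\delta$. At $\lambda=\gamma=\epsilon r$ the third fact gives $u\le\epsilon$. Theorem 2(II) then yields $\min F\le L_0/2$ with high probability.

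The minimum of $F$ is monotone in the penalties, so the same bound holds whenever $\mu\le\epsilon r$. For these tunings, (10) and $L_0\ge cq$ give $\operatorname{err}\ge c/r\ge cr$.

*Step 3: large penalties.* Let $\mu\ge\epsilon r$ and $0\le s\le1$. At the points $((1-s)B_0,\Theta_0)$ and $(B_0,(1-s)\Theta_0)$, the matrix $(Y-XB)T$ equals $\xi+sXB_0T_0$ and $\xi+sE\Theta_0$ respectively. By Lemma 9(a), both points have loss at most $L_0+Cq(s\delta+s^2)$.

By (E4), one of them lowers the penalty by at least $s\mu q/M$. Since $\mu/\delta$ is large, the choice $s=c\min(1,\mu)$ gives
$$\min F-F_0\le-cq\mu\min(1,\mu).$$
On the other hand, (10) and the triangle inequality give
$$\min F-F_0\ge-(Cr+\mu)q\operatorname{err}-Cq\delta^2.$$
Now use $r\le\mu/\epsilon$ and the fact that $\min(1,\mu)/\delta$ is large. We obtain $\operatorname{err}\ge c\min(1,\mu)\ge c\epsilon r$.

None of the events used in these steps depends on $(\lambda,\gamma)$. ∎

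**Proof of Corollary 4.** At $\lambda=\gamma=\alpha\delta$ we have $u\le\max(\alpha/q,\alpha^2\delta)$, which is small. Theorem 2(II) gives $\min F\le L_0/2$ at this tuning, and hence at all smaller ones. Apply (10), which does not use (E4). ∎

**Proof of Theorem 6.** For a matrix $A$, put $\Phi(A)=\sum_l\min(1,\sigma_l(A))$. The following lemma does not involve the data, and is also used for Lemma 10.

**Lemma 11.** Assume (E1) and (E2). There is a constant $\rho>0$ with the following property. Let $\mathcal J$ be a random partition of $\{1,\dots,q\}$ in which any two distinct indices share a class with probability at most $\rho$. For fixed $(B,\Theta)$, put $\phi=\mathbb E\sum_{J\in\mathcal J}\Phi(V_J)$. Then
$$\|B\|_1-\|B_0\|_1\ge\tfrac12\|\Delta\|_1-C\phi,\qquad\|\Theta\|_1-\|\Theta_0\|_1\ge\tfrac12\|D\|_1-C\phi .$$

Use the partition into singletons, so that $\phi=\sum_j\min(1,\|V_j\|)$. By Theorem 1 of Raskutti et al. (2010), with probability at least $1-Ce^{-cn}$,
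$$\frac{\|Zv\|}{\sqrt n}\ge\frac14\|\Gamma^{1/2}v\|-9\sqrt{\frac{M\log(p+q)}{n}}\,\|v\|_1\qquad\text{for all }v .$$
Consequently $\min(1,\|v\|^2)\le C(\|Zv\|^2/n+\delta\|v\|_1)$. Since $D_{jj}=0$, Lemma 9(a) gives $|\langle\xi_j,ZV_j\rangle|\le Cn\delta\|V_j\|_1$. Expanding $\|\xi-ZV\|_F^2$ and using the Cauchy–Schwarz inequality, we get
$$L-L_0\ge c\phi^2/q-C\delta\|V\|_1 .$$

On the constraint set,
$$\|V\|_1\le\|D\|_1+\sum_k\|\Delta_k\|_1\|T_{k\cdot}\|_1\le\|D\|_1+(1+R)\|\Delta\|_1.$$
With $\lambda=\gamma$ a large multiple of $\delta$, Lemma 11 now gives $F-F_0\ge\lambda q\operatorname{err}/4-Cq\lambda^2$. The truth is feasible, so the error bound follows.

If $q\le c/\delta$, the minimizer has $\|D\|_1<1$. It then lies in the interior of the constraint set, so it is a local minimizer of (1). ∎

**Proof of Theorem 8.** Fix $\tau>0$ and $t\ge t_0$. Set $B_k=-te_k$ for $k\in\mathcal R$, and set the other columns to zero. Let the only non-zero block of $\Theta$ be $\Theta_{\mathcal R\mathcal R^c}=W^+Y_{\mathcal R^c}$, where $W=Y_{\mathcal R}+tX_{\mathcal R}$. Then $\det T=1$, and Lemma 9 gives
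$$\|\Theta\|_1\le Cq\sqrt n/t,\qquad\|\Theta\Theta^T\|_1\le(2n)^{3/2}\|\Theta\|_{\rm op}^2\le Cq\sqrt n/t^2 .$$

Take $\Omega=T\Lambda T^T$, where $\Lambda$ is diagonal with entries $\min(\tau,t^{-2})$ on $\mathcal R$ and $\tau$ elsewhere. Only the nodes in $\mathcal R$ contribute to the trace term of (4), which is at most $Cn$. Also $\|\Omega\|_1\le\tau(q+2\|\Theta\|_1+\|\Theta\Theta^T\|_1)$. Therefore
$$\min G\le q(\gamma\tau-\log\tau)+Cn\log(2+\tau t^2)+C\gamma\tau q\sqrt n/t+2\lambda nt . \tag{11}$$

Conversely, for any $(B,\Omega)$ put $\bar\omega=\operatorname{Tr}(\Omega)/q$. The arithmetic–geometric mean inequality gives
$$G(B,\Omega)\ge q(\gamma\bar\omega-\log\bar\omega)+\gamma\sum_{j\ne k}|\Omega_{jk}|+\lambda\|B\|_1 . \tag{12}$$
If $\operatorname{err}\le1$, then $\bar\omega\le M+1$, so $G\ge-q\log(M+1)$.

(I) Let $\tau\ge1$ be a constant, and take $t=t_0\tau\gamma\sqrt n$. With suitable constants, the hypotheses imply
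$$\gamma\tau\le1,\qquad \tau\lambda\gamma n^{3/2}\le q,\qquad n\log(2+\tau t_0^2n)\le q.$$
Then (11) gives $\min G\le q(C-\log\tau)$, where $C$ does not depend on $\tau$. For large $\tau$ this is below $-q\log(M+1)$, so every minimizer has $\operatorname{err}>1$.

(II) Suppose a minimizer has $\operatorname{err}\le1/(2M^2)$. By (E4), both $\|B\|_1$ and $\sum_{j\ne k}|\Omega_{jk}|$ are at least $q/(2M^2)$. Moreover
$$\gamma\bar\omega-1-\log(\gamma\bar\omega)\ge\max\{0,\log(1/\gamma)-C\}.$$
Writing $\log_+$ for the positive part of $\log$, we deduce from (12) that
$$\min G-q(1+\log\gamma)\ge cq\big(1+\log_+(1/\gamma)+\lambda\big).$$
By (11) with $\tau=1/\gamma$ and $t=\sqrt n/\epsilon$, the left side is at most
$$Cn\big(\log(3n/\epsilon^2)+\log_+(1/\gamma)\big)+C\epsilon q+2\lambda n^{3/2}/\epsilon .$$
Choose $\epsilon$ small and then $q/n^{3/2}$ large. The two bounds are then incompatible for all $\lambda,\gamma>0$. ∎

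## B. Proofs of auxiliary results

**Proof of Lemma 9.** The column $\xi_j$ has independent $\mathcal N(0,1/(\Omega_0)_{jj})$ entries and is independent of the columns of $Z$ other than $E_j$. Part (a) follows from Gaussian and chi-squared tail bounds and a union bound.

Under (E3), $p/n\ge n^{1/M}$ exceeds any fixed constant. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Together with (E1) and (E2), this gives (c).

For (b), let $\|v\|_{(n)}$ be the Euclidean norm of the $n$ largest coordinates of $v$ in absolute value, and let $g\sim\mathcal N(0,I_p)$. The norm $v\mapsto\|\Sigma_x^{1/2}v\|_{(n)}$ is $\sqrt M$-Lipschitz. Gordon's (1985) inequality therefore gives
$$\mathbb E\min_{\|z\|=1}\|X^Tz\|_{(n)}\ge\mathbb E\|\Sigma_x^{1/2}g\|_{(n)}-\sqrt{Mn}.$$
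By the Sudakov–Fernique inequality, the expectation on the right is at least $M^{-1/2}\mathbb E\|g\|_{(n)}$. Taking the largest coordinate in each of $n$ disjoint groups of size $\lfloor p/n\rfloor$ shows that $\mathbb E\|g\|_{(n)}\ge c\sqrt{n\log(p/n)}$.

The minimum on the left is a $\sqrt M$-Lipschitz function of the standard Gaussian matrix $X\Sigma_x^{-1/2}$. Also $\|v\|_{(n)}\le\sqrt n\|v\|_\infty$. So with probability at least $1-e^{-n/2}$, every unit vector $z$ satisfies
$$\|X^Tz\|_\infty\ge c\sqrt{\log(p/n)}\ge c'\delta\sqrt n .$$
By duality, the image under $X$ of the unit $\ell_1$ ball contains the Euclidean ball of radius $c'\delta\sqrt n$. ∎

**Proof of Lemma 10.** We first state a tail bound for one class of nodes and one parameter value. Put $\nu=2M^6$.

**Lemma 12.** Fix $(B,\Theta)$ and a non-empty $J\subseteq\{1,\dots,q\}$. Let $H=(I+V_J^TV_J/\nu)^{-1}$ and
$$Q(V_J)=\operatorname{Tr}\big[(\xi_J-ZV_J)H(\xi_J-ZV_J)^T\big]-\|\xi_J\|_F^2 .$$
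For each $x>0$, with probability at least $1-e^{-x}$,
$$Q(V_J)/n\ge c\,\Phi(V_J)^2/|J|-2M\|D_{JJ}\|_1-Cx/n . \tag{13}$$

*Step 1: random partition and rounding.* Let $\eta\le\min(1,\rho)$ be a small constant, to be fixed in Step 4. Until then, $c$ and $C$ do not depend on $\eta$.

Let $m=\min\{q,\lceil1/(\eta\gamma)\rceil\}$. If $m=q$, let $\mathcal J$ be the partition into singletons. Otherwise assign the nodes independently and uniformly to $m$ classes, and discard empty classes. In both cases, two distinct nodes share a class with probability at most $\eta\gamma$.

To round $x$ with mesh $h$ means to replace it by a random adjacent point $x'\in h\mathbb Z$ with mean $x$. Then
$$\mathbb E|x'|=|x|,\qquad \operatorname{Var}(x')\le h|x|,\qquad |x'-x|\le h.$$

Given $(B,\Theta)$, put
$$a_k=\lfloor\|\Delta_k\|_1\rfloor,\qquad h_k=\eta\gamma/(1+a_k)^2 .$$
Round each entry of $\Delta$ with mesh $\delta$, and each entry in row $k$ of $D$ with mesh $h_k$. All roundings are independent of each other and of $\mathcal J$. Primes denote the quantities attached to $(B',\Theta')=(B_0+\Delta',\Theta_0+D')$. In the rest of this proof, $\mathbb E$ averages over the partition and the rounding, with the data fixed.

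Define $\phi=\mathbb E\sum_J\Phi(V'_J)$. The supports of $B_0$ and $\Theta_0$ have at most $Mq$ elements each. Hence
$$\mathbb E\|B'\|_1\le\|B\|_1+Mq\delta,\qquad\mathbb E\|\Theta'\|_1\le\|\Theta\|_1+Mq\gamma.$$
Applying Lemma 11 to $(B',\Theta')$ and averaging proves (6) and (7).

*Step 2: comparison with the rounded point.* Let $\widetilde E=E-X\Delta$ and $N=X(\Delta'-\Delta)$. Direct expansion gives
$$\xi-ZV'-ND'=\widetilde ET-NT_0-\widetilde E(D'-D).$$
The last two terms are independent and centered. By Lemma 9(a),
$$\mathbb E\|N\|_F^2\le2Mn\delta\|\Delta\|_1,\qquad\|\widetilde E_k\|^2\le8Mn(1+a_k)^2.$$
The choice of $h_k$ thus gives $\mathbb E\|\widetilde E(D'-D)\|_F^2\le8Mn\eta\gamma\|D\|_1$. Consequently
$$\mathbb E\|\xi-ZV'-ND'\|_F^2\le nL(B,\Theta)+Cn\delta\|\Delta\|_1+Cn\eta\gamma\|D\|_1 .$$

It remains to remove the bilinear term $ND'$. For any $n\times|J|$ matrix $A$, minimizing over $N$ as in ridge regression gives
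$$\|A-ND'_J\|_F^2+\nu\|N\|_F^2\ge\operatorname{Tr}\big[A(I+D_J'^TD'_J/\nu)^{-1}A^T\big].$$
Apply this in each of the at most $m$ classes, with $A=\xi_J-ZV'_J$. Since $D_J'^TD'_J\preceq V_J'^TV'_J$, we obtain
$$L(B,\Theta)-L_0\ge\frac1n\mathbb E\sum_JQ(V'_J)-Cm\delta\|\Delta\|_1-C\eta\gamma\|D\|_1 . \tag{14}$$

*Step 3: a weighted union bound.* The matrix $V'_J$ is determined by $J$, $\Delta'$ and $D'_J$. Consider the countable set of all tuples $\omega=(J,a,\Delta',D'_J)$ such that $J\ne\emptyset$, $a\in\{0,1,\dots\}^q$, $\Delta'\in\delta\mathbb Z^{p\times q}$, and row $k$ of $D'_J$ has entries in $h_k\mathbb Z$. Put
$$y_k=\eta n\gamma h_k,\qquad z_k=\sum_{l\in\mathbb Z}e^{-y_k|l|}=1+\frac{2}{e^{y_k}-1},$$
$$x(\omega)=2\log(pq)\Big(|J|+\|a\|_1+\frac{\|\Delta'\|_1}{\delta}\Big)+\eta n\gamma\|D'_J\|_1+|J|\sum_{k=1}^q\log z_k .$$

We sum $e^{-x(\omega)}$ one component at a time. The sum over $D'_J$ contributes a factor of at most $1$, by the definition of $z_k$. The sums over $\Delta'$ and $a$ contribute
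$$\Big(1+\frac{2}{(pq)^2-1}\Big)^{pq}\big(1-(pq)^{-2}\big)^{-q}\le C.$$
The sum over $J$ contributes $(1+(pq)^{-2})^q-1\le C/(pq)$. Therefore, with high probability, (13) holds for all tuples at once with $x=x(\omega)$. This event does not depend on $(B,\Theta)$.

*Step 4: averaging.* Assume $\gamma\ge\delta/\eta$. If $a_k=0$, then $y_k\ge\log(pq)$ and $\log z_k\le1/q$. If $a_k\ge1$, then
$$\log z_k\le\log(1+2/y_k)\le\sqrt{2/y_k}\le\frac{3a_k}{\eta\gamma\sqrt n}.$$
For the tuples produced in Step 1 we have $\|a\|_1\le\|\Delta\|_1$. It follows that
$$\frac1n\mathbb E\sum_Jx(\omega)\le3q\delta^2+\Big(4m\delta+\frac{3q}{\eta\gamma n^{3/2}}\Big)\|\Delta\|_1+\eta\gamma\|D\|_1 .$$

Since $D'$ has zero diagonal, $\mathbb E\sum_J\|D'_{JJ}\|_1\le\eta\gamma\|D\|_1$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sum_J\Phi(V'_J)^2/|J|\ge\phi^2/q$. Inserting (13) into (14), we get
$$L-L_0\ge\frac{c\phi^2}{q}-C\Big(m\delta+\frac{q}{\eta\gamma n^{3/2}}\Big)\|\Delta\|_1-C\eta\gamma\|D\|_1-Cq\delta^2 .$$
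Fix $\eta$ so that $C\eta\le1/4$. Since $m\le(2/\eta)\min(q,1/\gamma)$, this is (5). ∎

**Proof of Lemma 11.** We have
$$\Phi(A)=\min\{\operatorname{rank}A^{(1)}+\|A^{(2)}\|_*:\ A=A^{(1)}+A^{(2)}\}.$$
Splitting the singular value decomposition at $1$ attains this value. The inequality $\sigma_{l+\operatorname{rank}A^{(1)}}(A)\le\sigma_l(A^{(2)})$ shows that no split does better. Hence $\Phi$ is subadditive, does not increase on passing to a submatrix, and satisfies $\Phi(A)\le\|A\|_*\le\|A\|_1$.

For real $b$ and $d$, $|b+d|-|b|\ge|d|-2\min(|b|,|d|)$. The entries of $B_0$ and $\Theta_0$ are at most $M^2$ in absolute value. It therefore suffices to prove
$$\sum_{(k,j)\in\operatorname{supp}\Theta_0}\min(1,|D_{kj}|)\le C\phi+\frac{\|D\|_1}{4M^2},\qquad\sum_{(i,j)\in\operatorname{supp}B_0}\min(1,|\Delta_{ij}|)\le C\phi+\frac{\|\Delta\|_1}{4M^2}. \tag{15}$$

A *matching* is a set of positions with at most one in each row and column. By König's theorem, a set with at most $d$ positions in each row and column is a union of at most $d$ matchings.

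Fix a matching $\mathcal M$ in a matrix $A$ with $q$ columns. Let $A[J]$ be the square submatrix formed by the matched columns in $J$ and the rows matched to them. The matched entries of $A[J]$ form a diagonal matrix after reordering. Any other entry of $A$ lies in some $A[J]$ with probability at most $\rho$. Subadditivity thus gives
$$\sum_{(i,j)\in\mathcal M}\min(1,|A_{ij}|)\le\mathbb E\sum_J\Phi(A[J])+\rho\|A\|_1 . \tag{16}$$
For $A=D$, the matrix $A[J]$ is a submatrix of $V_J$. Summing over at most $M$ matchings proves the first half of (15) when $\rho\le1/(4M^3)$.

Next take $A=\Delta T_0=\Delta T+\Delta D$, so that $\|A\|_1\le M^3\|\Delta\|_1$. The matrix $(\Delta T)[J]$ is again a submatrix of $V_J$. For $0<\epsilon<1$, the matrix $D_J$ is the sum of one of rank at most $\Phi(V_J)/\epsilon$ and one of operator norm at most $\epsilon$. Hence
$$\Phi\big((\Delta D)[J]\big)\le\Phi(V_J)/\epsilon+\epsilon\sum_i\|\Delta_{i\cdot}\|_1,$$
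where $i$ runs over the rows matched to $J$. These sets of rows are disjoint for different classes. So (16) yields, for every matching,
$$\sum_{(i,j)\in\mathcal M}\min(1,|A_{ij}|)\le(1+1/\epsilon)\phi+(\epsilon+M^3\rho)\|\Delta\|_1 . \tag{17}$$

Finally we return to $\Delta=AT_0^{-1}$. For $\epsilon_1>0$, each row and column of $T_0^{-1}$ has at most $M^4/\epsilon_1^2$ entries exceeding $\epsilon_1$ in absolute value. Let $\mathcal S$ be the set of $(i,k)$ such that $|(T_0^{-1})_{kj}|>\epsilon_1$ for some $j$ with $(i,j)\in\operatorname{supp}B_0$. By (E2), $\mathcal S$ has at most $M^5/\epsilon_1^2$ positions in each row and column. Separating large and small entries of $T_0^{-1}$ gives
$$\sum_{(i,j)\in\operatorname{supp}B_0}\min(1,|\Delta_{ij}|)\le M^3\sum_{(i,k)\in\mathcal S}\min(1,|A_{ik}|)+M^4\epsilon_1\|\Delta\|_1 .$$
Split $\mathcal S$ into matchings and apply (17) to each. Take $\epsilon_1=1/(8M^6)$, and then take $\epsilon$ and $\rho$ small enough. This proves the second half of (15). ∎

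**Proof of Lemma 12.** Write $V$ for $V_J$, and let $U$ be $(T_0)_J$ followed by $p$ zero rows. Then $\xi_J=ZU$. The variable $Q$ is a sum of $n$ independent copies of $z^TSz$, where $z\sim\mathcal N(0,\Gamma)$ and
$$S=VHV^T-UHV^T-VHU^T-U(I-H)U^T .$$
Put
$$\psi=\operatorname{Tr}(VHV^T)=\nu\operatorname{Tr}(I-H)=\sum_l\frac{\sigma_l(V)^2}{1+\sigma_l(V)^2/\nu}.$$
Then $\psi\ge\frac12\sum_l\min(1,\sigma_l(V)^2)\ge\Phi(V)^2/(2|J|)$.

Since $T_0^T\Sigma_y=\operatorname{diag}(\Omega_0)^{-1}$, we have $U^T\Gamma V=\operatorname{diag}(\Omega_0)_{JJ}^{-1}D_{JJ}$. This matrix has nuclear norm at most $M\|D_{JJ}\|_1$. Also $\|U^T\Gamma U\|_{\rm op}\le M^5$ and $0\preceq H\preceq I$. Therefore
$$\operatorname{Tr}(\Gamma S)\ge\frac\psi M-2M\|D_{JJ}\|_1-\frac{M^5\psi}{\nu}=\frac{\psi}{2M}-2M\|D_{JJ}\|_1 .$$

The matrices $VHV^T$, $VH$ and $I-H$ have operator norms at most $\nu$, $\sqrt\nu$ and $1$. Their squared Frobenius norms are at most $\nu\psi$, $\psi$ and $\psi/\nu$. Hence the eigenvalues $\mu_l$ of $\Gamma^{1/2}S\Gamma^{1/2}$ satisfy $\max_l|\mu_l|\le C$ and $\sum_l\mu_l^2\le C\psi$.

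We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. So for a sufficiently small constant $s>0$,
$$\log\mathbb Ee^{-sQ}=-\frac n2\sum_l\log(1+2s\mu_l)\le n\big(-s\operatorname{Tr}(\Gamma S)+Cs^2\psi\big)\le-ns\Big(\frac{\psi}{4M}-2M\|D_{JJ}\|_1\Big).$$
Markov's inequality gives (13). ∎
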